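# Limits to the estimation of spillovers of unrestricted range with a scalar spatial variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonparametric spatial regression with exogenous interactions (SLX) is studied when the spatial variable is scalar and bounded, the regressor and the errors are Gaussian and independent of it, and every pair of the $N$ units may interact. The functional coefficient has $s\ge2$ bounded derivatives, and error is measured uniformly over distances bounded away from the largest one. If the spatial variable has a density bounded above and below on an interval, the smallest error that can be guaranteed with probability $1-\alpha$ is shown to be $(\alpha N)^{-(2s+1)/(2s+3)}$, up to logarithmic factors, for $\alpha$ between $1/N$ and a constant. This is polynomially slower than the rate suggested by counting $N(N-1)$ pairs. The minimax root mean square error is $N^{-1/2}$, again up to logarithmic factors, for every such $s$. If the support has a gap, however short, no estimator is uniformly consistent over a sufficiently long range of distances.

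*Keywords:* Spatial regression, minimax lower bound, interaction matrix, random trigonometric polynomial, deconvolution

## 1. Introduction

An interaction matrix has $N(N-1)$ off-diagonal entries, while a cross section supplies $N$ outcomes. A standard way of reconciling these numbers is to let each entry be an unknown smooth function $w$ of the distance between two units (see Pinkse et al. (2002) and Sun (2016)). Every pair then contributes to the estimation of one function, which suggests that the effective sample size could be $N^2$.

Olmo and Sanso-Navarro (2026), hereafter OS, develop this idea for the SLX model. They allow the distance to be generated by a random variable, such as household income. For a coefficient with $s=q+1$ derivatives and a partition into $K$ intervals, their Theorem 1 states the uniform rate $\sqrt K/N+K^{-s}$. Balancing these terms gives $N^{-2s/(2s+1)}$, the classical rate for $N^2$ observations.

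This paper determines what any estimator can achieve when the spatial variable is scalar and $w$ is not known to vanish at long distances. Throughout, $s\ge2$, and the regressor and the errors are Gaussian and independent of the locations. The locations have a density bounded above and below on a finite union of compact intervals. Error is measured uniformly on a fixed range of distances that stops short of the diameter.

Our first contribution is a lower bound. For $\alpha$ between $1/N$ and a constant, no estimator can guarantee with probability $1-\alpha$ an error smaller than $(\alpha N)^{-(2s+1)/(2s+3)}$, up to a logarithmic factor. Nor can any estimator have a worst-case root mean square error of smaller order than $N^{-1/2}$. The second contribution is a construction that attains each of these bounds, up to logarithmic factors, when the support is an interval. The third shows that the interval matters. After an arbitrarily short piece is removed from the middle of the support, no estimator is uniformly consistent on the distances up to half the diameter.

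These results depend on the Fourier transform of the regressor along the spatial variable. It is a random curve in the complex plane that repeatedly passes close to the origin. At each close passage, one cosine component of $w$ almost disappears from the data. The depth of such passages is well understood for random trigonometric polynomials (Konyagin and Schlag, 1999; Yakir and Zeitouni, 2021; Cook and Nguyen, 2021), and our Lemma 1 is an elementary version of that phenomenon. Onatski and Kargin (2026) use small periodogram values in a related way to bound singular values of random Toeplitz matrices. Most of our work goes into showing that, on an interval, there is no worse obstruction.

We know of no published minimax bound for the functional coefficient in this model. The closest statistical work is Wang et al. (2023), who obtain the classical minimax rate for interaction kernels from many independent copies of a system of fixed size. They leave the dependence on the size of the system for future research. Zeros and near-zeros of a transfer function are treated by Johnstone and Raimondo (2004) and Hall and Meister (2007), and random transfer functions by Willer (2005). In those problems the whole convolution is observed, so the Fourier transform diagonalises the model. Here it is observed only where there are units. We deal with this truncation through a Bezout identity, as in multichannel deconvolution (Berenstein and Yger, 1983), obtained by regularising a division formula of the type introduced by Berndtsson (1983).

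Section 2 sets out the model and Section 3 gives the lower bound. Section 4 constructs the estimator and derives its rate. Section 5 treats supports with a gap, and Section 6 concludes. All proofs are in the appendix.

We write $\langle t\rangle=(1+|t|^2)^{1/2}$ and $\mathcal Ff(z)=\int e^{\mathrm izt}f(t)\,dt$. A complex frequency is $z=\xi+\mathrm i\eta$, area measure is $dA$, and $\bar\partial=(\partial_\xi+\mathrm i\partial_\eta)/2$. Positive constants $c,C$ may depend on the quantities fixed in Assumption A. The symbol $\ell$ denotes a factor of the form $C(\log N)^C$. All three may change from line to line, and all statements are for sufficiently large $N$.

## 2. The SLX model with a scalar spatial variable

### 2.1. The baseline model

We observe $(y_i,x_i,u_i)$, $i=1,\dots,N$, where

$$y_i=\lambda x_i+\sum_{j\ne i}w(d_{ij})x_j+\varepsilon_i,\qquad d_{ij}=|u_i-u_j|. \tag{1}$$

**Assumption A.**

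(A1) The variables $x_i,u_i,\varepsilon_i$, $i\le N$, are mutually independent, and $x_i$ and $\varepsilon_i$ are standard normal.

(A2) The $u_i$ have a common density that is bounded above and away from zero on a set $S$ and vanishes elsewhere. The set $S$ is a finite union of compact intervals of positive length, with $\min S=-1$ and $\max S=1$.

(A3) The parameters satisfy $\lambda\in\mathbb R$ and $w\in\mathcal W_s=\{w\in C^s[0,2]:\max_{j\le s}\|w^{(j)}\|_\infty\le1\}$, for an integer $s\ge2$.

(A4) Error is measured by $\|f\|_\chi=\sup_{d\in\chi}|f(d)|$, where $\chi=[0,L]$ and $0<L<2$.

When $S=[-1,1]$, the density of $d_{ij}$ is bounded above and away from zero on $\chi$. Pairs further apart than $L$ still interact, as they do in the simulations of OS. Corollary 1 below considers a design in which all distances lie in $\chi$.

We use two measures of difficulty. The first is the minimax quantile (see Ma et al. (2024)) and the second is the minimax mean square error:

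$$\mathcal M_N(\alpha)=\inf\Big\{t>0:\ \sup_{\lambda,w}\mathbb P(\|\widehat w-w\|_\chi>t)\le\alpha\ \text{ for some estimator }\widehat w\Big\},$$

$$\mathcal R_N=\inf_{\widehat w}\sup_{\lambda,w}\mathbb E\|\widehat w-w\|_\chi^2 .$$

The suprema are over the parameters in (A3). The exponent that governs $\mathcal M_N(\alpha)$ will be

$$\gamma=\frac{2s+1}{2s+3}.$$

### 2.2. A convolution representation

Let $\mu$ be the signed measure that places mass $x_j/\sqrt N$ at $u_j$, and let

$$\Xi(z)=\frac1{\sqrt N}\sum_{j=1}^Nx_je^{\mathrm izu_j}$$

be its Fourier transform. With $g(t)=w(|t|)$ and $\beta=\lambda-w(0)$, model (1) becomes

$$y_i=\beta x_i+\sqrt N\,(g*\mu)(u_i)+\varepsilon_i. \tag{2}$$

A cosine acts through the identity

$$2\,(\cos(z\,\cdot)*\mu)(u)=e^{\mathrm izu}\,\Xi(-z)+e^{-\mathrm izu}\,\Xi(z). \tag{3}$$

We therefore define $F(z)=(F_1(z),F_2(z))=(\Xi(z),\Xi(-z))$ and $\rho(z)=e^{-|\eta|}|F(z)|$, where $|F|$ is the Euclidean norm. The frequency $z$ is poorly observed when $\rho(z)$ is small.

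## 3. Lower bounds

### 3.1. Poorly observed frequencies

For real $\omega$, the numbers $\Xi(\omega)$ and $\Xi(-\omega)$ are conjugate. One small value therefore suppresses both terms in (3).

**Lemma 1:** *Under Assumption A, there are constants $K_0\geq2$ and $c>0$ such that, for $K_0\le K\le N$ and $0<t\le1/K$,*
$$\mathbb P\Big(\min_{K\le\omega\le2K}|\Xi(\omega)|\le t\Big)\ge cKt .$$

The poorly observed frequency depends on the sample, whereas $w$ is fixed before the sample is drawn. We therefore use a prior that puts some weight on every frequency. Let $Z_0,Z_1,\dots$ be independent standard normal variables, and let $\Pi$ be the law of

$$w(d)=\sum_{k\ge0}\theta_kZ_k\cos(\pi kd/3),\qquad \lambda=w(0),\qquad \theta_k=\frac{\theta}{(k+2)^{s+1/2}\log^2(k+2)}. \tag{4}$$

This prior does not depend on $N$. Consider an even function $h\in C^{s+1}(\mathbb R)$ supported in $(-3,3)$, and write $h(t)=\sum_kh_k\cos(\pi kt/3)$ on that interval. Set $\|h\|_\Pi^2=\sum_kh_k^2/\theta_k^2$, and let $W_h$ be the matrix $(h(d_{ij}))_{i,j\le N}$, including its diagonal. Parseval's identity gives $\|h\|_\Pi\le C\|h\|_{C^{s+1}}$.

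**Lemma 2:** *The constant $\theta>0$ can be chosen so that $\Pi(w\in\mathcal W_s)\ge3/4$. Fix any regressors $x$ and distances $d_{ij}\in[0,2]$ with $d_{ii}=0$, draw $(\lambda,w)$ from $\Pi$, and let the errors be independent standard normal. Then, for every $h$ as above with $\|h\|_\chi>0$, every estimator and every $t>0$,*
$$\mathbb P(\|\widehat w-w\|_\chi\le t)\le t\,\frac{\|h\|_\Pi+|W_hx|}{\|h\|_\chi}.$$

### 3.2. A limit on the rate of convergence

Under (4), the coefficients at frequencies near $K$ have size about $K^{-s-1/2}$. By Lemma 1, with probability of order $\alpha$, one of them can be measured only to accuracy $K/(\alpha N)$. Equating these two quantities leads to the following result.

**Theorem 1:** *Under Assumption A, there are constants $c,\alpha_0>0$ such that, for $1/N\le\alpha\le\alpha_0$,*
$$\mathcal M_N(\alpha)\ge\frac{c\,(\alpha N)^{-\gamma}}{\log^2(2\alpha N)},\qquad\mathcal R_N\ge\frac cN .$$
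*Moreover, for every sequence of estimators there is a fixed $(\lambda,w)\in\mathbb R\times\mathcal W_s$ such that*
$$\limsup_{N\to\infty}\mathbb P\big(\|\widehat w-w\|_\chi>cN^{-\gamma}\log^{-2}N\big)>0 .$$

The tuning condition of OS permits $K=N^{1/s}\log N$, for which their stated rate is $N^{-1+1/(2s)}\sqrt{\log N}$. Since $1-1/(2s)>\gamma$ for $s\ge2$, no estimator has that rate at every $w\in\mathcal W_s$ under Assumption A. For local quadratic approximations ($s=3$), the two exponents are $5/6$ and $7/9$.

The difference can be traced to Lemma 1 of OS, which discards the products $x_jx_l$, $j\neq l$, from the sample covariance matrix. Its proof adds up second moments over the rows $i$ and leaves out the covariances between rows. The same products occur in many rows, however. They are also what makes $|\Xi(\omega)|^2$ fluctuate around its mean.

## 4. A rate-optimal estimator on an interval

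### 4.1. Estimation

In this section $S=[-1,1]$. The first step removes the direct effect by differencing, as in Yatchew (1997). Order the units by location and form disjoint consecutive pairs. Let $\widehat\beta$ be the least squares slope, without intercept, of the within-pair differences of $y$ on those of $x$. Let $I_i$ be the set of points of $[-1,1]$ closest to $u_i$, and put

$$\widetilde r(u)=(y_i-\widehat\beta x_i)/\sqrt N,\qquad u\in I_i .$$

By (2), this estimates $g*\mu$ on $[-1,1]$.

The second step inverts the truncated convolution. Its tuning parameters are $1\le K\le N^{1/s}$, $1/N\le\delta_0\le1$ and $0\le m\le s$. Define a frequency-dependent ridge by

$$\frac1{\delta(\xi)}=1+\frac1{\delta_0\langle\xi\rangle^m},\qquad\tau(z)^2=2\delta(\xi)^2\cosh2\eta,\qquad D=|F|^2+\tau^2,\qquad\sigma_l=\frac{\overline{F_l}}{D}.$$

Let $b=(2-L)/4$, and let $\varphi$ be a smooth probability density supported in $[1-b,1]$. Set

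$$R(z,\omega)=\frac{\delta(\xi)^2}{D(z)}\Big\{e^{-2\eta}\mathcal F\varphi(\omega-z)+e^{2\eta}\mathcal F\varphi(z-\omega)\Big\},$$

$$P(z,\omega)=\sigma_1(z)\Xi(\omega)+\sigma_2(z)\Xi(-\omega)+R(z,\omega),\qquad H(z,\omega)=\frac{\bar\partial_zP(z,\omega)}{z-\omega}.$$

The function $P$ is entire in $\omega$ and satisfies $P(z,z)=1$. Hence $\bar\partial_zP(z,\cdot)$ vanishes at $\omega=z$. It is also the Fourier transform of a finite measure on $[-1,1]$. By the Paley–Wiener theorem, $H(z,\cdot)$ is the Fourier transform of a function in $L^2[-1,1]$.

Take a smooth kernel $\kappa$ supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,s-1$. Write $\kappa_d(t)=(K/b)\,\kappa(K(t-d)/b)$ and $\mathcal Q=\{|\xi|\le N+\frac12,\ |\eta|\le\log^2N\}$. For $d\in\chi$, define $\psi_d\in L^2[-1,1]$ and a preliminary estimator by

$$\mathcal F\psi_d(\omega)=-\frac2\pi\int_{\mathcal Q}\mathcal F\kappa_d(z)\big\{\sigma_1(z)H(z,-\omega)+\sigma_2(z)H(z,\omega)\big\}\,dA(z),\qquad\widetilde w(d)=\int_{-1}^1\psi_d\,\widetilde r . \tag{5}$$

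The ridge introduces a bias, described by the linear functional

$$B_d(f)=-\frac1{\pi^2}\int_{\mathcal Q}\mathcal F\kappa_d(z)\int_{\mathbb R}\mathcal Ff(\omega)R(z,\omega)H(z,\omega)\,d\omega\,dA(z). \tag{6}$$

This functional can be computed from the regressors and locations.

The last step corrects for the kink that $g(t)=w(|t|)$ may have at zero. Fix a smooth even cutoff $\vartheta$ that equals one on $[-2,2]$ and is supported in $(-3,3)$. Extend $w$ beyond $2$ by its Taylor polynomial of order $s$, and from now on let $g(t)=\vartheta(t)w(|t|)$. This does not affect (2). Write

$$g=g_0+\sum_{j\text{ odd},\,j<s}w^{(j)}(0)\,g_j,\qquad g_j(t)=\vartheta(t)|t|^j/j!. \tag{7}$$

Then $g_0$ has $s$ bounded weak derivatives on $\mathbb R$. The estimator $\widehat w$ is an element $v\in\mathcal W_s$ that minimises

$$\sup_{d\in\chi}\Big|\widetilde w(d)-v(d)+\sum_{j\text{ odd},\,j<s}v^{(j)}(0)B_d(g_j)\Big| \tag{8}$$

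to within $K^{-s}$. Searching over a countable dense subset makes this choice measurable.

### 4.2. Asymptotic convergence

For integers $|k|\le N$, let $\mathcal Q_k=\mathcal Q\cap\{|\xi-k|\le\frac12\}$ and $a_k=\langle k/K\rangle^{-s}$. Define

$$\Delta=e^{-|\eta|}\sqrt D,\qquad\Theta^2=\frac{|F_2F_1'-F_1F_2'|^2+\tau^2|F'|^2}{D^2},\qquad\Lambda_k=\int_{\mathcal Q_k}\frac{1+\Theta}{\Delta^2}\,dA .$$

The variable $\Lambda_k$ measures the amplification of noise near frequency $k$. The size of a function $f$ near that frequency is measured by $G_k(f)=\int|\mathcal Ff(\omega)|\langle\omega-k\rangle^{-s-2}d\omega$.

**Proposition 1:** *Let Assumption A hold with $S=[-1,1]$, and let $V^2=\sum_ka_k^2\Lambda_k^2$. With probability at least $1-CN^{-2}$,*
$$\sup_{d\in\chi}|\widetilde w(d)+B_d(g)-w(d)|\le\ell\,(K^{-s}+V/N),\tag{9}$$
*and each of the functions $f=g,g_0,g_j$ in (7) satisfies*
$$\sup_{d\in\chi}|B_d(f)|\le\ell\sum_ka_k\,\delta(k)\,\Lambda_k\,G_k(f).\tag{10}$$

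To control $\Lambda_k$, we bound the area on which $\rho$ is small. The two coordinates of $F$ coincide at the origin, so the bound includes the weight $\varpi(z,t)=\min\{1,|z|+t/|z|\}$, which equals one for $|z|\ge1$.

**Lemma 3:** *Under Assumption A, there is an event $\mathcal U$, determined by the locations and of probability at least $1-CN^{-2}$, on which*
$$\int_Q\varpi(z,t)\,\mathbb P(\rho(z)\le t\mid u_1,\dots,u_N)\,dA(z)\le C\langle\eta_Q\rangle^8\,t^3\log^2(e/t).$$
*This holds for all $0<t\le1$ and all axis-parallel unit squares $Q\subset\{|\xi|\le2N,\ |\eta|\le2N^{1/20}\}$, where $\eta_Q$ is the imaginary part of the centre of $Q$.*

**Lemma 4:** *Under Assumption A, there is an event $\mathcal G$ of probability at least $1-CN^{-2}$ such that $\mathbb E[\Lambda_k1_{\mathcal G}]\le\ell$ for $|k|\le N$, and $\mathbb E[\Lambda_k^21_{\mathcal G}]\le\ell/\delta(k)$ for $2\le|k|\le N$.*

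These moment bounds yield the converse of Theorem 1.

**Theorem 2:** *Let Assumption A hold with $S=[-1,1]$. Then, for $1/N\le\alpha\le1$,*
$$\mathcal M_N(\alpha)\le C(\log N)^C(\alpha N)^{-\gamma},\qquad\mathcal R_N\le C(\log N)^CN^{-1}.$$
*The first bound is attained by (8) with $K=(\alpha N)^{\gamma/s}$, $\delta_0=\alpha(\alpha N)^{-\gamma}$ and $m=s-\frac12$. The second is attained by the real part of $\widetilde w$, truncated to $[-1,1]$, with $K=N^{1/(2s)}$, $\delta_0=1/N$ and $m=1$.*

At a fixed confidence level, the pairs therefore allow convergence faster than $N^{-1/2}$, and the exponent approaches one as $s$ grows. In mean square they give no polynomial gain. With probability of order $1/N$, the sample hides a low-frequency component of constant size.

## 5. Supports with a gap

On an interval, an unknown function on a set of length two is recovered from a function observed on a set of length two. A short gap reduces the second length and leaves the first unchanged. The next result turns this imbalance into a smooth perturbation of $w$ whose effect falls almost entirely where there are no units.

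**Proposition 2:** *Let Assumption A hold, and let $\phi$ be a smooth real function with compact support in one component of $(-1,1)\setminus S$. For every integer $J\geq1$ and every $p>0$ there is a constant $C$, independent of $N$, with the following property. With probability at least $1-p$, there is a real even function $h$ supported in $(-3,3)$ such that*
$$\|h\|_{C^J}\le C,\qquad\sup_{|u|\le1}|(h*\mu)(u)-\phi(u)|\le N^{-2}.$$

**Theorem 3:** *Let Assumption A hold, and suppose that some $u_0\in(-1,1)\setminus S$ satisfies $1+|u_0|\le L$. Then $\liminf_N\mathcal M_N(\alpha)>0$ for every $\alpha\in(0,1)$. Moreover, for every sequence of estimators and $\Pi$-almost every $(\lambda,w)$, the error $\|\widehat w-w\|_\chi$ does not converge to zero in probability.*

The conclusion does not depend on the presence of distances outside $\chi$, as the following example shows.

**Corollary 1:** *Let (A1) hold, and let $u_i$ be uniform on $[-1,-a_0]\cup[a_0,1]$, where $0<a_0<1/3$. In (1), use $d_{ij}=\Phi(|u_i-u_j|)$ with $\Phi(t)=t-t^2/4$. This is a metric with values in $\chi=[0,1]$, and the density of $d_{ij}$ is bounded above and away from zero on $\chi$. For every sequence of estimators there is a fixed $(\lambda,w)\in\mathbb R\times\mathcal W_s$ at which $\|\widehat w-w\|_\chi$ does not converge to zero in probability.*

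This design satisfies conditions A1–A4 of OS as they are written. Those conditions therefore do not ensure that a uniformly consistent estimator exists. Their remaining conditions, A5 and B, concern the tuning and the moment matrices of the partitioning estimator.

## 6. Conclusions

In the Gaussian design of Assumption A, the number of pairs does not determine how well spillovers can be estimated. On an interval, the minimax exponent at a fixed high confidence level is $(2s+1)/(2s+3)$, and the exponent for the root mean square error is $1/2$. A gap can rule out consistency even though every distance of interest is represented by many pairs.

The logarithmic factors are not determined here. The estimators require knowledge of $s$, and the first also depends on $\alpha$. The results do not cover coefficients known to vanish beyond a given range, multidimensional locations, or a regressor that is itself the spatial variable, as in the simulations and application of OS.

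## A. Mathematical Proofs

We use two standard facts.

First, consider a uniformly bounded family of functions of $u$ that is uniformly Lipschitz in a parameter ranging over a subset of $[-3N,3N]^2$. Apply Hoeffding's inequality on a net of mesh $1/N$. With probability at least $1-N^{-2}$, all sample means are then within $C\sqrt{\log N/N}$ of their expectations. We call this the *uniform law*.

Second, for $0<p\le1/2$, with probability at least $1-p$,

$$\Big|\int f\,d\mu\Big|\le C\log(1/p)\,\big(\|f\|_\infty+\mathrm{TV}(f)\big)\quad\text{for all $f$ of bounded variation on }[-1,1], \tag{A.1}$$

$$e^{-|\eta|}|\Xi^{(j)}(z)|\le C\log\big((1+|z|)/p\big)\quad\text{for all }z\in\mathbb C\text{ and }j\le2. \tag{A.2}$$

To see this, condition on the locations. Lévy's maximal inequality bounds $\sup_t|\mu([-1,t])|$, and summation by parts gives (A.1). On a unit square, Cauchy's estimates bound the left side of (A.2) by a constant times the $L^2$ norm of $e^{-|\eta|}\Xi$ on the concentric square of side three. This is a Hilbert norm of a Gaussian vector with second moment at most nine, so it exceeds $t$ with probability at most $2e^{-ct^2}$. A union bound over lattice squares gives (A.2).

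**Proof of Lemma 1.** Let $K\le\omega<\omega+\nu\le2K$ and $\nu_1=\min(\nu,1)$. Regard
$$\big(\Xi(\omega),\ (\Xi(\omega+\nu)-\Xi(\omega))/\nu_1\big)$$
as a vector in $\mathbb R^4$. A unit linear functional of it has the form $\int\operatorname{Re}\{e^{\mathrm i\omega v}f(v)\}\,d\mu(v)$, where $f(v)=c_1+c_2(e^{\mathrm i\nu v}-1)/\nu_1$ and $|c_1|^2+|c_2|^2=1$. For a fixed interval $I\subset S$,

$$\int_I\big(\operatorname{Re}\{e^{\mathrm i\omega v}f\}\big)^2dv=\frac12\int_I|f|^2dv+\frac12\operatorname{Re}\int_Ie^{2\mathrm i\omega v}f^2\,dv .$$

The Gram matrix of the two functions spanning $f$ is continuous and positive definite for $\nu\in(0,\infty)$, and has positive definite limits at both ends. The first term is therefore at least $c$. The second is $O(1/K)$. For $\nu\le1$ this follows by integration by parts. For $\nu>1$ it follows by expanding $f^2$ into exponentials.

Take $K_0$ large and apply the uniform law. On an event of probability at least $1/2$ for the locations, all these vectors are conditionally centred Gaussian, with covariance matrices between $c$ and $C$ times the identity. Conditionally on such locations,

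$$\mathbb P(|\Xi(\omega)|\le t)\asymp t^2,\qquad\mathbb P(|\Xi(\omega)|\le t,\ |\Xi(\omega+\nu)|\le t)\le Ct^4/\nu_1^2 .$$

Let $X$ count the points $\omega=K+nt$, $0\le n\le K/t$, at which $|\Xi(\omega)|\le t$. Then $\mathbb EX\asymp Kt$ and

$$\mathbb EX^2\le CKt\Big(1+\sum_{1\le n\le K/t}\frac{t^2}{\min(nt,1)^2}\Big)\le CKt(1+Kt)\le CKt .$$

The inequality $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$ completes the proof. □

**Proof of Lemma 2.** Consider the terms of (4) with $2^n\le k<2^{n+1}$, $n\geq1$. Each derivative of order at most $s$ of their sum is a Gaussian trigonometric polynomial of degree below $2^{n+1}$, with pointwise variance at most $C\theta^2n^{-4}$. By Bernstein's inequality, its supremum is at most twice its maximum over $C2^n$ equally spaced points. The expected supremum is therefore at most $C\theta n^{-3/2}$. Summing over $n$ gives $\mathbb E\|w\|_{C^s}\le C\theta$, and Markov's inequality gives the first claim.

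Project the Gaussian coefficient sequence on the direction $(h_k/\theta_k)_k$. This gives $w=w^\perp+Zh$, where $Z\sim N(0,\|h\|_\Pi^{-2})$ is independent of $w^\perp$. Since $\lambda=w(0)$, we have $y=W_{w^\perp}x+ZW_hx+\varepsilon$. Given $w^\perp$ and $y$, the variable $Z$ is normal with precision $\|h\|_\Pi^2+|W_hx|^2$. The event $\|\widehat w-w\|_\chi\le t$ confines it to an interval of length at most $2t/\|h\|_\chi$. Multiplying this length by the maximum of the normal density proves the claim. □

**Proof of Theorem 1.** Let $K=K_0(\alpha N)^{2/(2s+3)}$ and $t=C_1\alpha/K$. Choose $C_1$ large and put $\alpha_0=1/C_1$. By Lemma 1, with probability at least $4\alpha$ there is an $\omega\in[K,2K]$ with $|\Xi(\omega)|\le t$.

For such a design take $h=\vartheta\cos(\omega\,\cdot)$, so that $\|h\|_\chi=1$. By (3),
$$|W_hx|\le Nt\le C(\alpha N)^\gamma .$$
For every $M$, we have $|h_k|\le C_M\langle\pi k/3-\omega\rangle^{-M}$. Consequently,
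$$\|h\|_\Pi\le CK^{s+1/2}\log^2K\le C(\alpha N)^\gamma\log^2(2\alpha N).$$

Put $t_*=c(\alpha N)^{-\gamma}\log^{-2}(2\alpha N)$ with $c$ small. Given any of these designs, Lemma 2 shows that the error exceeds $t_*$ with probability at least $3/4$. The event $w\in\mathcal W_s$ also has conditional probability at least $3/4$. Every estimator thus satisfies

$$\int_{\{w\in\mathcal W_s\}}\mathbb P_{\lambda,w}(\|\widehat w-w\|_\chi>t_*)\,d\Pi\ge2\alpha .$$

This proves the bound on $\mathcal M_N(\alpha)$. Taking $\alpha=1/N$ proves the bound on $\mathcal R_N$. Taking $\alpha=\alpha_0$ and applying the reverse Fatou lemma proves the last statement. □

**Proof of Proposition 1.** Work on the event (A.1)–(A.2) with $p=N^{-2}$, and write $\ell_\omega=C\log(N+|\omega|)$. We use the bounds

$$\frac1{N+1}\le\delta\le1,\qquad|\delta'|\le s\delta,\qquad\Delta\ge\max(\rho,\delta),\qquad\Theta\le\frac{|F'|}{\sqrt D}.$$

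*Step 1: bounds on the kernels.* Let $\sigma=(\sigma_1,\sigma_2)$, so that $|\sigma|\le e^{-|\eta|}/\Delta$. For real $\omega$ and every $M$, integration by parts gives

$$|R(z,\omega)|\le C_M\frac{\delta^2}{\Delta^2}\frac{e^{-(1-b)|\eta|}}{\langle\omega-\xi\rangle^{M}},\qquad|\mathcal F\kappa_d(z)|\le C_M\frac{e^{(2-3b)|\eta|}}{\langle\xi/K\rangle^{M}}. \tag{A.3}$$

The second bound uses $L+b=2-3b$. Direct differentiation gives

$$D^2\,\bar\partial\sigma=\big\{|F|^2\overline{F'}-\overline F\,(F\cdot\overline{F'})\big\}+\tau^2\overline{F'}-\overline F\,\bar\partial\tau^2 .$$

The vector in braces has norm $|F|\,|F_2F_1'-F_1F_2'|$, and $|\bar\partial\tau^2|\le C\tau^2$. Therefore $|\bar\partial\sigma|\le C(1+\Theta)/\sqrt D$.

Both $DR$ and $\bar\partial_z(DR)$ are bounded by $C\delta^2e^{(1+b)|\eta|}\le C\tau e^{b|\eta|}$. Since $|\bar\partial D|\le|F||F'|+C\tau^2$, it follows that $|\bar\partial_zR|\le Ce^{b|\eta|}(1+\Theta)/\sqrt D$. Hence

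$$|H(z,\omega)|\le\ell_\omega\,\frac{1+\Theta}{\Delta}\,\frac{e^{-(1-b)|\eta|}}{\langle\omega-\xi\rangle}. \tag{A.4}$$

For $|z-\omega|\ge1$ this is immediate. For $|z-\omega|<1$, apply the maximum principle to $H(z,\cdot)$ on the disc of radius two about $z$. Imaginary parts are at most three on that disc, so the same bounds on $\bar\partial_zP$ hold with different constants.

*Step 2: the reproducing identity.* The function $z\mapsto\mathcal F\kappa_d(z)P(z,\omega)^2$ is smooth and equals $\mathcal F\kappa_d(\omega)$ at $z=\omega$. By Step 1, it and its $\bar\partial$ derivative decay faster than any power of $|z|$. The Cauchy–Pompeiu formula gives

$$\mathcal F\kappa_d(\omega)=-\frac2\pi\int_{\mathbb C}\mathcal F\kappa_d(z)P(z,\omega)H(z,\omega)\,dA(z). \tag{A.5}$$

The decomposition (7) satisfies

$$\int\langle\omega\rangle^{2s}|\mathcal Fg_0|^2d\omega\le C,\qquad|\mathcal Fg_j(\omega)|\le C\langle\omega\rangle^{-j-1}. \tag{A.6}$$

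In particular, $\int\ell_\omega^2|\mathcal Fg|\,d\omega\le\ell$. Multiply (A.5) by $\mathcal Fg(\omega)/2\pi$ and integrate over $\omega$. Since $g$ is even, the left side becomes $\int g\kappa_d=w(d)+O(K^{-s})$.

The integrand in (A.5) is at most $C_M\ell_\omega^2\ell_zN^3e^{-b|\eta|}\langle\xi/K\rangle^{-M}$. As $K\le\sqrt N$, the complement of $\mathcal Q$ contributes $O(1/N)$ when $M$ is large. On $\mathcal Q$, expand $P$ and substitute $-\omega$ for $\omega$ in the term containing $\sigma_1$. For any $\psi\in L^2[-1,1]$,

$$\int\psi\,(g*\mu)=\frac1{2\pi}\int\mathcal Fg(\omega)\,\mathcal F\psi(\omega)\,\Xi(-\omega)\,d\omega .$$

Using (5), (6) and $K^{-s}\ge1/N$, we obtain, uniformly on $\chi$,

$$w(d)=\int\psi_d\,(g*\mu)+B_d(g)+O(K^{-s}). \tag{A.7}$$

*Step 3: the bias and the weights.* Insert (A.3) and (A.4) into (6) and use $\delta^2/\Delta^3\le\delta/\Delta^2$. This proves (10). Similarly,

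$$|\mathcal F\psi_d(\omega)|\le\ell_\omega\sum_{|k|\le N}a_k\Lambda_k\big(\langle\omega-k\rangle^{-1}+\langle\omega+k\rangle^{-1}\big).$$

We have $\sum_{|k|\le N}\langle\omega-k\rangle^{-1}\le C\log N/\langle\omega/N\rangle$. The Cauchy–Schwarz inequality and Plancherel's theorem therefore give

$$\|\psi_d\|_2^2\le C\log N\sum_ka_k^2\Lambda_k^2\int\frac{\ell_\omega^2\,d\omega}{\langle\omega/N\rangle\langle\omega-k\rangle}\le\ell V^2 .$$

Since $\partial_d\mathcal F\kappa_d=\mathrm iz\mathcal F\kappa_d$, the same argument gives $\|\psi_d-\psi_{d'}\|_2\le\ell NV|d-d'|$.

*Step 4: sampling error.* By (A.1) applied to translates of $g'$, the function $g*\mu$ has Lipschitz constant at most $\ell$. Outside a further event of probability $CN^{-2}$, we have $\max_i|I_i|\le\ell/N$ and $\max_i(|x_i|+|\varepsilon_i|)\le\ell$, and the squared within-pair differences of $x$ have a sum of order $N$.

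Within each pair, $\sqrt N(g*\mu)$ then changes by at most $\ell/\sqrt N$. A Gaussian tail bound for the contribution of the errors gives $|\widehat\beta-\beta|\le\ell/\sqrt N$, except with probability $N^{-2}$. Thus

$$\widetilde r-g*\mu=e+N^{-1/2}\sum_i\varepsilon_i1_{I_i},\qquad\|e\|_\infty\le\ell/N .$$

The term $e$ contributes at most $\ell V/N$ to $\widetilde w(d)$. Given the design, the contribution of the other term is centred normal, with variance at most
$$N^{-1}\max_i|I_i|\,\|\psi_d\|_2^2\le\ell V^2/N^2 .$$
Take a union bound on a grid of mesh $N^{-2}$ in $\chi$, and use the Lipschitz bound on $\psi_d$ between grid points. This contribution is then at most $\ell V/N$ uniformly in $d$, except with probability $N^{-2}$. Together with (A.7), this proves (9). □

**Proof of Lemma 3.** By symmetry, take $\xi,\eta>0$. Put $\xi_1=\min(\xi,1)$, $\eta_1=\min(\eta,1)$ and $z_1=\max(\xi_1,\eta_1)$. Define

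$$f_1=e^{-\eta}\cos\xi v\cosh\eta v,\qquad f_2=e^{-\eta}\frac{\sin\xi v\sinh\eta v}{\xi_1\eta_1},$$

$$f_3=e^{-\eta}\frac{\sin\xi v\cosh\eta v}{\xi_1},\qquad f_4=e^{-\eta}\frac{\cos\xi v\sinh\eta v}{\eta_1},$$

and $Y_l=\int f_l\,d\mu$. These functions are multiples of the real and imaginary parts of $\cos zv$ and $\sin zv$. Hence $\rho(z)\le t$ implies

$$|Y_1|\le t,\qquad|Y_2|\le\frac t{\xi_1\eta_1},\qquad|Y_3|\le\frac t{\xi_1},\qquad|Y_4|\le\frac t{\eta_1}. \tag{A.8}$$

We claim that the Gram matrices of $(f_1,f_2,f_3)$ and $(f_1,f_2,f_4)$ in $L^2(S)$ have smallest eigenvalues at least $c\langle\eta\rangle^{-5}$. Let $I=[1-c_0/\langle\eta\rangle,1]$, where $c_0\le1/2$ is small enough that $I\cup(-I)\subset S$. On this union the even functions $f_1,f_2$ are orthogonal to the odd functions $f_3,f_4$. On $I$, both $e^{-\eta}\cosh\eta v$ and $e^{-\eta}\sinh(\eta v)/\eta_1$ are bounded above and away from zero. It follows that $\int_If_3^2$ and $\int_If_4^2$ are at least $c|I|^3$.

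For the even functions, use $\sin a\ge-a/4\ge-(\sinh a)/4$ for $a\ge0$. On $I$, this gives

$$f_1f_2'-f_1'f_2=e^{-2\eta}\,\frac{\xi\sinh2\eta v+\eta\sin2\xi v}{2\xi_1\eta_1}\ge\frac{3\,\xi\,e^{-2\eta}\sinh2\eta v}{8\,\xi_1\eta_1}\ge c\langle\xi\rangle .$$

Let $\Omega=\langle\xi\rangle\langle\eta\rangle$, so that $|f_l^{(j)}|\le C\Omega^j$ for $j\le2$. The matrix with rows $(f_1,f_2)$ and $(f_1',f_2')/\Omega$ has bounded entries and determinant at least $c/\langle\eta\rangle$. Every unit linear combination $f$ of $f_1$ and $f_2$ therefore satisfies $|f|+|f'|/\Omega\ge c/\langle\eta\rangle$ on $I$.

Divide $I$ into intervals of length comparable to $c'/(\Omega\langle\eta\rangle)$, with $c'$ small. On each of them, either $|f|\ge c/\langle\eta\rangle$ throughout or $|f'|\ge c\,\Omega/\langle\eta\rangle$ throughout. In both cases the mean of $f^2$ is at least $c\langle\eta\rangle^{-4}$. Thus $\int_If^2\ge c\langle\eta\rangle^{-5}$, which proves the claim.

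The $f_l$ are uniformly bounded and Lipschitz in $(\xi,\eta)$, and $\langle\eta\rangle^{-5}\ge cN^{-1/4}$. By the uniform law, the claim also holds for the conditional covariance matrices of the $Y_l$, on an event $\mathcal U$ of the required probability. Every subvector of $(Y_1,Y_2,Y_3)$ or $(Y_1,Y_2,Y_4)$ then has conditional density at most $C\langle\eta\rangle^8$. By (A.8),

$$\mathbb P(\rho(z)\le t\mid u_1,\dots,u_N)\le C\langle\eta\rangle^8\,t\,\min\Big(1,\frac t{z_1}\Big)\min\Big(1,\frac t{\xi_1\eta_1}\Big).$$

Since $\varpi(z,t)\le C\{z_1+\min(1,t/z_1)\}$, the integrand in the lemma is at most

$$C\langle\eta\rangle^8\Big\{t^2\min\Big(1,\frac t{\xi_1\eta_1}\Big)+t\min\Big(1,\frac t{z_1}\Big)^2\Big\}.$$

The expression in braces is nonincreasing in $\xi$ and $\eta$, and its integral over $[0,1]^2$ is at most $Ct^3\log^2(e/t)$. □

**Proof of Lemma 4.** Let $\mathcal G$ be the intersection of $\mathcal U$ with the event (A.2) for $p=N^{-2}$. On $\mathcal G$,

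$$e^{-|\eta|}|F'(z)|\le\ell\,\varpi(z,\rho(z)),\qquad z\in\mathcal Q. \tag{A.9}$$

When $\varpi=1$ this is (A.2). Otherwise $|z|<1$. Let $\Xi_e$ and $\Xi_o$ be the even and odd parts of $\Xi$. Taylor's theorem gives $|\Xi_e'(z)|\le\ell|z|$ and $|\Xi_o'(z)-\Xi_o(z)/z|\le\ell|z|$, which imply (A.9).

On $\{\Delta>1\}$ the integrand of $\Lambda_k$ is at most $\ell$, and $\mathcal Q_k$ has area $2\log^2N$. Divide the rest of $\mathcal Q_k$ into the $O(\log N)$ sets $\{t/2<\Delta\le t\}$, with $t\leq1$ dyadic and $t\ge c\delta(k)$. By (A.9) and $t\le\varpi(z,t)$, the integrand on such a set is at most
$$\ell\,t^{-3}\varpi(z,t)1\{\rho\le t\}.$$
Lemma 3 bounds the expected integral of each of these terms by $\ell$. This proves the first claim.

For the second, consider a unit square meeting $\mathcal Q_k$, and let $\tau_0$ be the value of $\tau$ at its centre. On this square $\tau\asymp\tau_0$, so

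$$\Theta^2\le C\,\frac{|F_2F_1'-F_1F_2'|^2+\tau_0^2|F'|^2}{(|F|^2+\tau_0^2)^2}=C\,\partial\bar\partial\log\big(1+|F|^2/\tau_0^2\big).$$

The right side is nonnegative everywhere. Multiply it by a nonnegative smooth cutoff that equals one on the square and is supported in the concentric square of side three. Integrate by parts twice. As the logarithm lies between $0$ and $\ell$ on the larger square, summing over squares gives $\int_{\mathcal Q_k}\Theta^2dA\le\ell$.

The Cauchy–Schwarz inequality now gives $\Lambda_k^2\le\ell\int_{\mathcal Q_k}\Delta^{-4}dA$. For $|k|\ge2$ we have $\varpi=1$ on $\mathcal Q_k$. The same dyadic decomposition yields
$$\mathbb E[\Lambda_k^21_{\mathcal G}]\le\ell+\ell\sum_{t\ge c\delta(k)}t^{-4}t^3\le\ell/\delta(k).\qquad\square$$

**Proof of Theorem 2.** All expectations involving the $\Lambda_k$ are restricted to $\mathcal G$. From (A.6) and $\langle k\rangle\le2\langle\omega\rangle\langle\omega-k\rangle$,

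$$\sum_k\langle k\rangle^{2s}G_k(g_0)^2\le C,\qquad G_k(g_j)\le C\langle k\rangle^{-j-1}. \tag{A.10}$$

*The quantile bound.* Put $r=(\alpha N)^{-\gamma}=K^{-s}$ and $K_*=(\alpha N)^{2/(2s+3)}$. Then

$$K_*=\alpha Nr,\qquad r=K_*^{-s-1/2},\qquad\delta_0=\alpha r=K_*/N,\qquad K\le K_*^2 .$$

Write $V\le V_1+V_2$, where $V_1=\sum_{|k|\le K_*}\Lambda_k$ and $V_2^2=\sum_{|k|>K_*}a_k^2\Lambda_k^2$. Since $s\ge2$, Lemma 4 gives

$$\mathbb EV_1\le\ell K_*=\ell\alpha Nr,\qquad\mathbb EV_2^2\le\ell\big(K+\delta_0^{-1}K_*^{3/2-s}\big)\le\ell K_*^2/\alpha=\ell\alpha N^2r^2 .$$

By Lemma 4 and (A.10), the right side of (10) for $f=g_0$ has expectation at most

$$\ell\delta_0\sum_{|k|\le N}\langle k\rangle^{s-1/2}G_k(g_0)\le\ell\delta_0\Big(\sum_{|k|\le N}\langle k\rangle^{-1}\Big)^{1/2}\le\ell\alpha r .$$

For $f=g_j$, it has expectation at most

$$\ell\delta_0\sum_ka_k\langle k\rangle^{s-j-3/2}\le\ell\delta_0K^{s-j-1/2}=\ell\alpha K^{-j-1/2}.$$

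The exceptional events in Proposition 1 and Lemma 4 have total probability at most $CN^{-2}\le\alpha/2$. By Markov's inequality, with probability at least $1-\alpha$, we have (9) together with

$$V\le\ell Nr,\qquad\sup_d|B_d(g_0)|\le\ell r,\qquad\sup_d|B_d(g_j)|\le\ell K^{-j-1/2}\quad(j\text{ odd},\ j<s).$$

On this event, criterion (8) is at most $\ell r$ at $w$, and hence also at $\widehat w$. The difference $v=\widehat w-w$ therefore satisfies

$$\|v\|_\chi\le\ell r+\ell\sum_{j\text{ odd},\,j<s}K^{-j-1/2}|v^{(j)}(0)| .$$

Taylor's theorem on $[0,L/K]$ and the equivalence of norms on polynomials of degree below $s$ give $|v^{(j)}(0)|\le CK^j(\|v\|_\chi+K^{-s})$. It follows that
$$\|v\|_\chi\le\ell r+\ell K^{-1/2}\|v\|_\chi .$$
If the factor $\ell K^{-1/2}$ is at most $1/2$, then $\|v\|_\chi\le\ell r$. Otherwise $r=K^{-s}$ is at least a constant times a negative power of $\log N$, and the same conclusion follows from $\|v\|_\chi\le2$.

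*The mean square bound.* Use the second choice of tuning parameters, and define $V_1$ and $V_2$ with $K_*=1$. Put
$$X=V_1/N+\sum_ka_k\delta(k)\Lambda_kG_k(g).$$
By (A.10), $\sum_{|k|\le N}\langle k\rangle G_k(g)\le\ell$. Lemma 4 then gives $\mathbb EX\le\ell/N$ and $\mathbb EV_2^2\le\ell N$.

The error of the truncated estimator never exceeds two. Outside an event of probability $CN^{-2}$, it is also at most $\ell(N^{-1/2}+X+V_2/N)$. Since $\min(2,a)^2\le2a$ for $a\geq0$, its square is then at most $\ell(N^{-1}+X+V_2^2/N^2)$. Taking expectations completes the proof. □

**Proof of Proposition 2.** Constants may now depend on $\phi$, $J$ and $p$. Let $n=\lfloor N^{1/20}\rfloor$, and let $\mathcal B^+$ and $\mathcal B^-$ be the upper and lower halves of the square $\{|\xi|,|\eta|\le n\}$. Work on the intersection of $\mathcal U$ with the event (A.1) for $p/3$. There, $|F|+|F'|\le C\langle z\rangle e^{|\eta|}$.

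*Step 1: a lower bound on $\rho$.* On a unit square $Q$ with centre $z_Q$, the function $\rho$ has Lipschitz constant at most $C\langle z_Q\rangle$. If $\min_Q\rho\le t/2$, then $\{\rho\le t\}\cap Q$ has area at least $ct^2\langle z_Q\rangle^{-2}$. Since $\varpi(z,t)\ge\sqrt t$, Lemma 3 and Markov's inequality bound the probability of this event by $C\langle z_Q\rangle^{10}t^{1/3}$.

Take $t=c\langle z_Q\rangle^{-39}$ with $c$ small, and sum over lattice squares. With overall probability at least $1-p$,

$$\rho(z)\ge c\langle z\rangle^{-39}\quad\text{on }\mathcal B^+\cup\mathcal B^- . \tag{A.11}$$

*Step 2: two identities.* In this proof let $\sigma_l=\overline{F_l}/|F|^2$, without a ridge, and put
$$\zeta=\overline{F_2F_1'-F_1F_2'}\,/\,|F|^4 .$$
Then $\sigma_1F_1+\sigma_2F_2=1$, $\bar\partial\sigma_1=\zeta F_2$ and $\bar\partial\sigma_2=-\zeta F_1$. For $|u|\le1$, define
$$E_u=e^{\mathrm izu}F_2+e^{-\mathrm izu}F_1,\qquad U_u=\sigma_1e^{\mathrm izu}-\sigma_2e^{-\mathrm izu}.$$
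Substitution gives

$$e^{\mathrm izu}=\sigma_2E_u+\Xi\,U_u,\qquad\bar\partial U_u=\zeta E_u. \tag{A.12}$$

By (A.11), the quantities $e^{|\eta|}|\sigma_l|$, $|U_u|$ and $e^{2|\eta|}|\zeta|$ are at most $C\langle z\rangle^{118}$ on $\mathcal B^+\cup\mathcal B^-$.

*Step 3: the construction.* Write $\Xi=\Xi_++\Xi_-$, where the two terms collect the units to the right and to the left of the gap. Let $T(z)=\mathcal F\phi(-z)$, and let $a\in(0,1)$ be smaller than the distance from the support of $\phi$ to $S$. Integration by parts in $T$, and (A.1) applied to $\Xi_\pm$, give for every $M$

$$|T(z)\Xi_\pm(z)|\le C_M\langle z\rangle^{-M}e^{-a|\eta|},\qquad\pm\eta\ge0. \tag{A.13}$$

Define the real even function

$$h_0(t)=\frac1\pi\operatorname{Re}\Big\{\int_{-n}^nT\sigma_2\cos(\omega t)\,d\omega+2\mathrm i\int_{\mathcal B^+}T\,\Xi_+\,\zeta\cos(zt)\,dA-2\mathrm i\int_{\mathcal B^-}T\,\Xi_-\,\zeta\cos(zt)\,dA\Big\}.$$

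We have $|\partial_t^j\cos zt|\le|z|^je^{|t\eta|}$. By (A.13) and Step 2, the derivatives of $h_0$ up to order $J$ are bounded on $|t|\le2+a$ by a constant independent of $N$. Let $h$ be the product of $h_0$ with a smooth even cutoff that equals one on $[-2,2]$ and is supported in $(-2-a,2+a)$.

Fourier inversion and the first identity in (A.12) give, for every $M$,

$$2\pi\phi(u)=\int_{-n}^nT\sigma_2E_u\,d\omega+\sum_\pm\int_{-n}^nT\,\Xi_\pm U_u\,d\omega+O(n^{-M}).$$

Apply Stokes' theorem on $\mathcal B^\pm$, using the second identity in (A.12). By (A.13), the three outer sides contribute $O(n^{-M})$, so

$$\int_{-n}^nT\,\Xi_\pm U_u\,d\omega=\pm2\mathrm i\int_{\mathcal B^\pm}T\,\Xi_\pm\,\zeta E_u\,dA+O(n^{-M}).$$

By (3), $E_u(z)=2(\cos(z\,\cdot)*\mu)(u)$. The last two displays therefore say that $(h*\mu)(u)=\phi(u)+O(n^{-M})$, uniformly in $|u|\le1$. Take $M>40$. □

**Proof of Theorem 3.** Choose $\phi$ supported in the gap containing $u_0$, with $\phi(u_0)=1$. Apply Proposition 2 with $J=s+1$. Then $\|h\|_\Pi\le C$. Since $\phi$ vanishes at every location, $|W_hx|\le1/N$.

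The value $(h*\mu)(u_0)$ involves only distances up to $1+|u_0|\le L$. The event constructed in Proposition 2 includes (A.1). Combining (A.1) with interpolation between $h$ and its bounded second derivative gives

$$\tfrac12\le|(h*\mu)(u_0)|\le C(\|h\|_\chi+\|h'\|_\chi)\le C\|h\|_\chi^{1/2}.$$

Thus $\|h\|_\chi\ge c$. By Lemma 2, for every $p>0$ there is a $t>0$ such that, for all large $N$ and every estimator,

$$\int\mathbb P_{\lambda,w}(\|\widehat w-w\|_\chi\le t)\,d\Pi\le2p .$$

Conditioning $\Pi$ on $w\in\mathcal W_s$ increases this bound to at most $8p/3$. Choosing $8p/3<1-\alpha$ proves the first claim. By Fatou's lemma, the set of parameters at which a given sequence of estimators is consistent has $\Pi$-measure at most $2p$. Since $p$ is arbitrary, that measure is zero. □

**Proof of Corollary 1.** The function $\Phi$ is increasing and concave on $[0,2]$ and vanishes at zero, so $d_{ij}$ is a metric. The density of $|u_i-u_j|$ is continuous and positive on $[0,2)$, and is a constant multiple of $2-t$ near $t=2$. Since $\Phi'(t)=(2-t)/2$, the density of $d_{ij}$ is bounded above and away from zero.

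Let $J=2s+4$. Apply Proposition 2 to $2J+1$ functions with disjoint supports in $(-a_0,a_0)$, each with maximum one. With probability arbitrarily close to one, all the resulting functions exist. Some linear combination $h$ of them, whose largest coefficient has modulus one, satisfies the $2J$ linear conditions
$$h^{(j)}(0)=h^{(j)}(2)=0,\qquad0\le j<J .$$
We have $\|h\|_{C^J}\le C$ and $|h*\mu|\le CN^{-2}$ on $S$. As in the proof of Theorem 3, $\sup_{[0,2]}|h|\ge c$.

Set $\widetilde h(d)=h(\Phi^{-1}(|d|))$ for $|d|\le1$, and $\widetilde h(d)=0$ otherwise. With $d=\Phi(t)$, differentiation in $d$ is the operator $2(2-t)^{-1}\partial_t$. Hence $|\widetilde h^{(j)}(d)|\le C(2-t)^{J-2j}$ for $j\le s+1$. These derivatives also vanish at zero. Thus $\widetilde h$ is even and has bounded norm in $C^{s+1}(\mathbb R)$.

Finally, $\widetilde h(d_{ij})=h(|u_i-u_j|)$, so $|W_{\widetilde h}x|\le C/N$ and $\|\widetilde h\|_\chi\ge c$. The argument of Theorem 3 shows that any sequence of estimators is inconsistent at $\Pi$-almost every parameter, and in particular at some parameter with $w\in\mathcal W_s$. □

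## References

Berenstein, C.A., Yger, A., 1983. Le problème de la déconvolution. Journal of Functional Analysis 54, 113–160.

Berndtsson, B., 1983. A formula for interpolation and division in $\mathbb C^n$. Mathematische Annalen 263, 399–418.

Cook, N.A., Nguyen, H.H., 2021. Universality of the minimum modulus for random trigonometric polynomials. Discrete Analysis. arXiv:2101.07203.

Hall, P., Meister, A., 2007. A ridge-parameter approach to deconvolution. The Annals of Statistics 35, 1535–1558.

Johnstone, I.M., Raimondo, M., 2004. Periodic boxcar deconvolution and Diophantine approximation. The Annals of Statistics 32, 1781–1804.

Konyagin, S.V., Schlag, W., 1999. Lower bounds for the absolute value of random polynomials on a neighborhood of the unit circle. Transactions of the American Mathematical Society 351, 4963–4980.

Ma, T., Verchand, K.A., Samworth, R.J., 2024. High-probability minimax lower bounds. arXiv:2406.13447.

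Olmo, J., Sanso-Navarro, M., 2026. A nonparametric spatial regression model using partitioning estimators. Econometrics and Statistics. doi:10.1016/j.ecosta.2023.02.003.

Onatski, A., Kargin, V., 2026. The smallest singular value of large random rectangular Toeplitz and circulant matrices. Electronic Journal of Probability 31. arXiv:2412.17091.

Pinkse, J., Slade, M.E., Brett, C., 2002. Spatial price competition: A semiparametric approach. Econometrica 70, 1111–1153.

Sun, Y., 2016. Functional-coefficient spatial autoregressive models with nonparametric spatial weights. Journal of Econometrics 195, 134–153.

Wang, X., Seroussi, I., Lu, F., 2023. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852.

Willer, T., 2005. Deconvolution in white noise with a random blurring function. arXiv:math/0505142.

Yakir, O., Zeitouni, O., 2021. The minimum modulus of Gaussian trigonometric polynomials. Israel Journal of Mathematics 245, 543–566.

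Yatchew, A., 1997. An elementary estimator of the partial linear model. Economics Letters 57, 135–143.
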